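# A SHORT CONVERGENCE PROOF FOR A REDUCED DIMENSION METHOD IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu and Sun proved that if the optimality conditions of a linear program are solvable, then their reduced dimension method converges to a primal-dual solution, for every starting point, every relaxation parameter in $(0,2)$ and a constraint matrix of any rank. We give a short, self-contained proof of this theorem under the same assumptions. It rests on one fact about real numbers: when two numbers change, the change in their minimum lies between their two changes. No projection inequality, variational inequality or theorem on nonexpansive maps is used.

**Keywords:** Linear programming, Reduced dimension method, Minimum function, Global convergence.

**AMS Subject Classification 65K05, 90C05**

## 1. Introduction

Given $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$, we are concerned with the linear program

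$$\min\ c^Tx\quad \text{s.t. } Ax=b,\ x\ge 0, \tag{1}$$

and its dual

$$\max\ b^Ty\quad \text{s.t. } A^Ty+z=c,\ z\ge 0. \tag{2}$$

A triple $(x,y,z)$ solves this pair of problems exactly when

$$\begin{cases} A^Ty+z=c,\\ Ax=b,\\ x_i\ge 0,\ z_i\ge 0,\ x_iz_i=0,\quad i=1,\dots,n.\end{cases} \tag{3}$$

The method of [Yu and Sun, 2009] computes $z$ by a projection and updates $(x,y)$ through a linear system of order $n+m$. Their main theorem says that the whole sequence of iterates converges to a solution of (3) whenever one exists. Their proof passes through five lemmas, and the earlier literature offers two more economical routes.

The first is the theory of projection and contraction methods [He, 1994a, 1994b], which is the work closest to ours; see also [Solodov and Tseng, 1996] and [Chen, Fu, He and Yuan, 2017]. The iteration of Yu and Sun is such a method, applied to a problem with a skew-symmetric matrix. One writes (3) as a variational inequality, tests it at a projected point, and adds the inequality that characterizes the projection. Rearranging gives a descent estimate. Yu and Sun follow this pattern.

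The second route changes variables so that the iteration becomes a relaxed Douglas-Rachford method [Lions and Mercier, 1979], [Eckstein and Bertsekas, 1992]; a streamlined treatment of the unrelaxed method is in [Svaiter, 2018]. This is brief if the general convergence theorem is quoted, but that theorem then carries the difficulty.

Both routes are designed for arbitrary closed convex sets, which is more than linear programming requires. Here the only nonlinear operation is the minimum of two numbers. We observe that each component of the residual therefore lies between the corresponding components of two orthogonal vectors, and the descent estimate follows in one line.

Our contribution is this shortcut. The descent estimate itself is He's. The property of the minimum is known, and was used by [Chen and Xiang, 2006] to obtain error bounds for P-matrix complementarity problems. The final passage to the limit is the classical argument for Fejér monotone sequences [Bauschke and Combettes, 2017, Chapter 5]. Everything needed is proved below.

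Section 2 contains two short lemmas and recalls the algorithm. Section 3 proves the theorem and compares the proof with the two routes above. Section 4 closes the paper.

Vectors are columns, and $(x,y)$ stands for $x$ stacked on $y$. The norm $\|\cdot\|$ is Euclidean, and $\min$ and $\max$ act on vectors componentwise. We write $P(z)=\max\{z,0\}$ for the projection onto $R^n_+$. The word "between" allows equality.

## 2. Algorithm

We begin with the fact about real numbers.

**Lemma 1** For all real $s,t,\alpha,\beta$, the number $\min\{s+\alpha,\,t+\beta\}-\min\{s,t\}$ lies between $\alpha$ and $\beta$.

**Proof.** By symmetry we may assume $\alpha\le\beta$. Then

$$\min\{s,t\}+\alpha\ \le\ \min\{s+\alpha,\,t+\beta\}\ \le\ \min\{s,t\}+\beta. \qquad\square$$

For $u=(x,y)\in R^{n+m}$, put

$$e(u)=\begin{pmatrix}\min\{x,\ c-A^Ty\}\\ Ax-b\end{pmatrix},\qquad M=\begin{pmatrix}0&-A^T\\ A&0\end{pmatrix},\qquad B=I+M.$$

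The map $e$ is continuous. The last line of (3) says that $\min\{x,z\}=0$, so

$$e(u)=0\iff (x,\ y,\ c-A^Ty)\text{ solves (3)}. \tag{4}$$

Since $M^T=-M$, every $h\in R^{n+m}$ satisfies $h^TMh=0$, and hence

$$\|Bh\|^2=\|h\|^2+\|Mh\|^2\ge\|h\|^2. \tag{5}$$

In particular $B$ is invertible, whatever the rank of $A$.

**Lemma 2** If $e(v)=0$, then $e(u)^TB(u-v)\ge\|e(u)\|^2$ for every $u\in R^{n+m}$.

**Proof.** Let $h=u-v$ and $r=e(u)=e(u)-e(v)$. In passing from $v$ to $u$, the vector $(x,y)$ changes by $h$, and the vector $(c-A^Ty,\ Ax-b)$ changes by $Mh$. So $r_i$ lies between $h_i$ and $(Mh)_i$ for $i\le n$, by Lemma 1, and $r_i=(Mh)_i$ for $i>n$. Since $h^TMh=0$, it follows that

$$0\ \ge\ \sum_{i=1}^{n+m}(r_i-h_i)\big(r_i-(Mh)_i\big)\ =\ \|r\|^2-r^TBh. \qquad\square$$

We now recall the method.

**Algorithm 1 ([Yu and Sun, 2009])**

Step 0. Take any $u_0=(x_0,y_0)\in R^{n+m}$, any $\gamma\in(0,2)$ and a tolerance $\varepsilon>0$. Put $k=0$.

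Step 1. Put $z_k=P(c-A^Ty_k-x_k)$. Terminate if $\|c-A^Ty_k-z_k\|^2+\|Ax_k-b\|^2\le\varepsilon$.

Step 2. Determine $u_{k+1}=(x_{k+1},y_{k+1})$ from

$$\begin{pmatrix}I_n&-A^T\\ A&I_m\end{pmatrix}\begin{pmatrix}x_{k+1}-x_k\\ y_{k+1}-y_k\end{pmatrix}=-\gamma\begin{pmatrix}c-A^Ty_k-z_k\\ Ax_k-b\end{pmatrix}.$$

Increase $k$ by one and return to Step 1.

Because $P(s-x)=s-\min\{x,s\}$, the two steps read

$$z_k=c-A^Ty_k-\min\{x_k,\ c-A^Ty_k\},\qquad Bu_{k+1}=Bu_k-\gamma e(u_k), \tag{6}$$

and the termination test is $\|e(u_k)\|^2\le\varepsilon$.

## 3. Global Convergence

As in [Yu and Sun, 2009], convergence refers to the infinite sequence obtained when the termination test is ignored.

**Theorem 1** Assume that (3) has a solution. Then for every starting point and every $\gamma\in(0,2)$, the whole sequence $\{(x_k,y_k,z_k)\}$ of Algorithm 1 converges to a solution of (3).

**Proof.** By (4), $e$ has a zero. For every zero $v$, (6) and Lemma 2 give

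$$\begin{aligned}\|B(u_{k+1}-v)\|^2&=\|B(u_k-v)-\gamma e(u_k)\|^2\\ &\le\|B(u_k-v)\|^2-\gamma(2-\gamma)\|e(u_k)\|^2.\end{aligned} \tag{7}$$

Thus $\|B(u_k-v)\|^2$ is nonincreasing. Its decrements tend to zero, so $e(u_k)\to0$. By (5), $\{u_k\}$ is bounded, so it has an accumulation point $u_\star=(x_\star,y_\star)$, and $e(u_\star)=0$ by continuity.

Now take $v=u_\star$. The sequence $\|B(u_k-u_\star)\|$ is nonincreasing and has a subsequence tending to zero, so it tends to zero. Then $u_k\to u_\star$ by (5), and $z_k\to c-A^Ty_\star$ by (6) and $e(u_k)\to0$. The limit solves (3) by (4). $\square$

Since $e(u_k)\to0$, the proof also shows that the termination test is met after finitely many steps for every $\varepsilon>0$.

The following remarks are not needed for the theorem. They identify the steps saved over the simplest earlier proofs known to us. Write $K=R^n_+\times R^m$ and $F(u)=(c-A^Ty,\ Ax-b)$, and let $P_K$ be the projection onto $K$.

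**Remark 1** The projection and contraction proof introduces the point $p=P_K(u-F(u))$ and needs two separate inequalities:

$$(p-v)^TF(v)\ge0,\qquad (p-v)^T\big(u-F(u)-p\big)\ge0.$$

The first comes from the variational form of (3), and the second from the variational characterization of $P_K$. They are added, and $p$ is eliminated through $p=u-e(u)$. The result is $(r-h)^T(r-Mh)\le0$ in the notation of Lemma 2, which Lemma 1 gives directly, term by term. The auxiliary point, both inequalities and the elimination are thus removed. Yu and Sun also use a second residual $\Phi$ in the variables $(x,y,z)$, a lemma comparing the two residuals, and separate estimates for $z_k$. These are unnecessary in view of (4) and (6).

**Remark 2** The Douglas-Rachford proof sets $w_k=u_k+F(u_k)$ and verifies that

$$w_{k+1}=\Big(1-\frac\gamma2\Big)w_k+\frac\gamma2\,(2P_K-I)\big(2(I+F)^{-1}-I\big)(w_k).$$

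It then shows that both reflections are nonexpansive, matches the fixed points of their composition with the solutions of (3), applies the Krasnosel'skii-Mann theorem, and returns to the original variables. The standard proof of that theorem already contains an estimate of the form (7) and the limit argument that follows it. Our proof keeps only this part, and replaces the change of variables and the operator theory by Lemmas 1 and 2.

## 4. Conclusion

For a solvable linear program, convergence of the reduced dimension method follows from Lemma 1, the identity $h^TMh=0$ and the Bolzano-Weierstrass theorem. The descent estimate uses only two properties of the minimum: it is nondecreasing in each argument, and adding a constant to both arguments adds that constant to its value. We have not treated the speed of convergence. Linear rates for averaged piecewise linear iterations, based on Hoffman's error bound, can be found in [van Treek, Peña, Vera and Zuluaga, 2025].
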